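# Sharp limits on sampling the bridging densities of compositional simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional methods for simulation-based inference approach the posterior given $n$ observations by running annealed Langevin dynamics along bridging densities built from single-observation scores. Touron et al. (2026) tune this sampler so that its Wasserstein error is controlled at every level, and give a sufficient condition for the log-concavity that their guarantee requires. We show that this condition is an exact computational threshold.

For priors with curvature between $m$ and $M$ and log-concave likelihoods, the condition bounds $n$ by an explicit number $n_t^\star$. Below $n_t^\star$, level $t$ can be sampled in $\tilde O(d)$ steps. For every $n>n_t^\star$, any algorithm needs $e^{\Omega(d)}$ queries to exponentially accurate scores in the worst case, even for an isotropic Gaussian likelihood and a Wasserstein error of order $\sqrt d$. This covers Geffner's composite score, and Linhart's with scalar covariances.

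We also prove a dichotomy for i.i.d. log-concave priors. With a Gaussian prior, Geffner's densities are strongly log-concave for all $n$. With any other such prior, including the uniform prior on a cube, they are NP-hard to sample for a well-conditioned Gaussian likelihood and a constant number of observations. In all our examples the posterior itself is strongly log-concave, so the difficulty is created by the annealing path.

## 1 Introduction

Simulation-based inference (SBI) estimates a posterior from simulated pairs $(\theta,x)$ when the likelihood cannot be evaluated. With $n$ independent observations, *compositional* methods avoid retraining by reusing a diffusion model of the single-observation posterior. Let $\lambda_t$ and $p_t(\cdot\mid x_i)$ be the prior and the individual posteriors on $\mathbb R^d$, diffused to level $t$. The composite scores associated with Geffner et al. (2023) and Linhart et al. (2024) are

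$$s_t^G=(1-n)\nabla\log\lambda_t+\sum_{i=1}^n\nabla\log p_t(\cdot\mid x_i),$$

$$s_t^L=\Lambda_t^{-1}\Big((1-n)\Sigma_{t,\lambda}^{-1}\nabla\log\lambda_t+\sum_{i=1}^n\Sigma_{t,i}^{-1}\nabla\log p_t(\cdot\mid x_i)\Big).$$

Here $\Sigma_{t,\lambda}$ and $\Sigma_{t,i}$ approximate the covariances of the backward kernels, and $\Lambda_t=(1-n)\Sigma_{t,\lambda}^{-1}+\sum_i\Sigma_{t,i}^{-1}$.

In general, neither field is the score of the diffused multi-observation posterior. One remedy is to regard them as scores of *bridging densities* $\pi_t^G$ and $\pi_t^L$, and to sample these one after another with the unadjusted Langevin algorithm (ULA) (Geffner et al., 2023; Du et al., 2023). Feynman–Kac correctors follow densities of the same form (Skreta et al., 2025).

Touron et al. (2026) give step sizes and step counts that keep the Wasserstein error below a prescribed $\gamma$ at every level. Their rule needs smooth, strongly log-concave bridging densities. They verify this for a Gaussian prior and likelihood, and their Lemma 1 gives a general sufficient condition. They expect that condition to hold more readily for large $n$, and they name weaker assumptions, such as a log-Sobolev inequality, as a direction for future work. We ask how far a guarantee at every level can be extended, by any analysis or any algorithm.

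Existing negative results do not answer this question. The hardness results for posterior sampling of Gupta et al. (2024), Bruna and Han (2024) and Moitra et al. (2026) use discrete or multimodal priors, for which the target is already hard. For strongly log-concave priors and Gaussian measurements, the target is tractable even with learned scores (Xun et al., 2025). Touron et al. (2025), Cao et al. (2026) and Soiffer et al. (2026) study the effect of score estimation error, whereas the failure we find persists with exact scores.

The closest results in spirit concern other paths. Chehab et al. (2025) show that geometric tempering can degrade functional inequalities, and Montanari and Vu (2025) give conditional evidence that an easy distribution can have intractable denoisers. Neither treats composite scores of log-concave models.

**Contributions.**

**(i) An exact threshold (Sections 2 and 3).** On the class of priors with given curvature bounds, the condition of Touron et al. becomes a bound $n_t^\star$ on the number of observations (Proposition 1). For every $n>n_t^\star$, we prove an unconditional exponential query lower bound (Proposition 2). The condition therefore cannot be relaxed even by a constant factor.

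**(ii) No tuning suffices (Section 3).** The lower bound applies to annealed Langevin dynamics with *exact* scores, even when its levels, step sizes and step counts are chosen with full knowledge of the model (Corollary 1).

**(iii) Gaussian versus all other priors (Section 4).** Among i.i.d. log-concave priors, only the Gaussian one has tractable densities $\pi_t^G$ for every $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 3).

These are lower bounds for the bridging densities. The final posterior in our examples is strongly log-concave and can be sampled directly.

## 2 Log-concavity below a critical number of observations

**Diffusion setting.** We use the variance-preserving scheme $y=\sqrt{\alpha_t}\,\theta+\sqrt{v_t}\,Z$, where $Z$ is standard Gaussian, $v_t=1-\alpha_t$, and $\alpha_t$ decreases strictly from $1$ to $0$ on $[0,1]$. At a fixed level $t\in(0,1)$, put
$$r=\alpha_t/v_t,\qquad h=\sqrt{\alpha_t}\,y/v_t .$$
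We use $y$ and $h$ interchangeably as coordinates. The prior's backward kernel is
$$q_h(d\theta)\propto e^{\langle h,\theta\rangle-r|\theta|^2/2}\lambda(d\theta).$$
For a weight $w\in[1/n,1]$, define

$$\pi_t^w\;\propto\;\lambda_t^{1-nw}\prod_{i=1}^np_t(\cdot\mid x_i)^w\;\propto\;\lambda_t\prod_{i=1}^n\big(\mathrm E_{q_h}\,p(x_i\mid\theta)\big)^w. \tag{1}$$

The second form follows from Bayes' rule. Geffner's density is $\pi^G_t=\pi_t^1$.

The GAUSS algorithm of Linhart et al. obtains $\Sigma_{t,\lambda}^{-1}$ and $\Sigma_{t,i}^{-1}$ by adding $rI$ to the inverses of estimated prior and posterior covariances. The resulting field need not be a gradient. It is one when these estimates are scalar matrices $I/a$ and $I/(a+\varepsilon)$, and then

$$\pi_t^L=\pi_t^w\qquad\text{with}\qquad w=\frac{a+r+\varepsilon}{a+r+n\varepsilon}. \tag{2}$$

Let $\mathcal C(m,M)$ be the class of priors with $mI\preceq-\nabla^2\log\lambda\preceq MI$, where $0<m\le M$. Set

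$$m_t=\frac{m}{\alpha_t+v_tm},\qquad M_t=\frac{M}{\alpha_t+v_tM},\qquad n_t^\star=\frac{M_t}{M_t-m_t}=\frac{M}{M-m}\Big(1+\frac{mv_t}{\alpha_t}\Big),$$

with $n_t^\star=\infty$ if $m=M$. The next statement is the criterion of Touron et al. (2026, Lemma 1), with the classical curvature bounds inserted.

**Proposition 1 (Tractability below the threshold).** *Let $\lambda\in\mathcal C(m,M)$, let the likelihood be log-concave in $\theta$, and let $w\in[1/n,1]$. Then*
$$\big(nm_t-(n-1)M_t\big)I\preceq-\nabla_y^2\log\pi_t^w\preceq (n/v_t)\,I .$$
*In particular, $\pi_t^w$ is smooth and strongly log-concave whenever $n<n_t^\star$.*

See Appendix A.2 for the proof. Below the threshold, the tuning of Touron et al., which rests on Dalalyan and Karagulyan (2019), reaches error $\gamma\le1$ from an initial error $W$ in $O(d\gamma^{-2}\log(2+W/\gamma))$ steps. It tolerates uniform score errors of order $\gamma$.

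The criterion looks wasteful. It pairs the smallest curvature of every individual posterior with the largest curvature of the prior, although the two densities differ only by a log-concave factor. The next section shows that nothing is lost.

## 3 An exponential lower bound above the critical number

A *$\delta$-accurate oracle* takes any point $y$, any level $s\in[0,1]$ and optionally any observation $x$. It returns $\nabla\log\lambda_s(y)$ or $\nabla\log p_s(y\mid x)$, with Euclidean error at most $\delta$ on every query. Algorithms may be randomized and adaptive. They know the likelihood, the data and the family of candidate priors.

We consider two settings, each with data drawn from the model at a parameter $\theta^\star$:

- **(G)** $\pi_t=\pi_t^G$, and $\theta^\star$ is drawn from the prior.
- **(L)** $\pi_t=\pi_t^L$ as in (2), and $\theta^\star=0$.

**Proposition 2 (Intractability above the threshold).** *Fix $0<m<M$, a level $t\in(0,1)$, an integer $n>n_t^\star$, and setting (G) or (L). There are $a,\varepsilon,c>0$ and, for every large $d$, a family of priors $\lambda_\zeta\in\mathcal C(m,M)$ with the following properties under the likelihood $\mathcal N(\theta,I/\varepsilon)$.*

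*(a) Each $\lambda_\zeta$ is within $e^{-cd}$ of $\mathcal N(0,I/a)$, in total variation and in covariance. With probability at least $1-e^{-cd}$, each individual posterior covariance is within $e^{-cd}$ of $I/(a+\varepsilon)$.*

*(b) For every algorithm making at most $e^{cd}$ queries, there are a prior $\lambda_\zeta$ and an $e^{-cd}$-accurate oracle for it such that, with probability at least $1-e^{-cd}$ over the data, the output law $\hat\pi$ satisfies*
$$\mathrm{TV}(\hat\pi,\pi_t)\ge1-e^{-cd}\qquad\text{and}\qquad\mathcal W_2(\hat\pi,\pi_t)\ge c\sqrt d. \tag{3}$$

Appendix A.3 contains the proof. By part (a), the scalar covariances used in (L) are exponentially accurate. The tolerance in part (b) only prevents an algorithm from reading $\zeta$ off remote digits of an answer. Langevin dynamics cannot exploit those digits, as the next statement shows.

**Corollary 1 (No choice of hyperparameters suffices).** *After decreasing $c$, the following holds for every $\zeta$, with probability at least $1-e^{-cd}$ over the data. Run ULA from $\mathcal N(0,I)$ with the composite score formed from exact individual and prior scores. Use any sequence of levels and at most $e^{cd}$ steps, each of size at most $e^{cd}$. These choices may depend on $\zeta$ and on the data. Then the law of the last iterate satisfies (3).*

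The proof is in Appendix A.4. As an example, take $m=1$ and $M=3$, so that $n_t^\star=3/(2\alpha_t)$. With two observations, level $t$ is tractable when $\alpha_t<3/4$, and exponentially hard in the worst case when $\alpha_t>3/4$.

The construction uses one block of coordinates as a switch. At a typical point of $\pi_t$, the backward kernel of the prior and those of the individual posteriors lie on different spheres in this block. We give the remaining coordinates high curvature on the first sphere and low curvature on the second. Both extremes in Proposition 1 are then approached at the same point. Above the threshold, they cancel on a large ball, in which we hide a deep well.

## 4 A dichotomy for product priors

The priors of Section 3 are designed to be hard. We now return to the Gaussian likelihood $\mathcal N(\theta,\Sigma)$ studied by Touron et al., and let the prior have i.i.d. log-concave coordinates.

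**Proposition 3 (Only the Gaussian prior is tractable for all $n$).** *Let $\nu$ be a log-concave density on $\mathbb R$, let $\lambda=\nu^{\otimes d}$, and fix $t\in(0,1)$.*

*(a) If $\nu$ is Gaussian, then $\pi_t^G$ is smooth and strongly log-concave for every $n$ and every log-concave likelihood.*

*(b) Otherwise, there are $c>0$, an integer $n_0$ and an interior point $b$ of the support of $\nu$ with the following property. Fix any $n\ge n_0$. Suppose a randomized polynomial-time algorithm receives a rational matrix $\Sigma$ with spectrum in $[c,1/c]$, and $n$ independent draws from $\mathcal N(b\mathbf 1,\Sigma)$ rounded to $d$ binary places. Suppose that for each such $\Sigma$, with probability at least $1/2$ over the data, its output law satisfies $\mathcal W_2(\hat\pi,\pi_t^G)\le c\sqrt d$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix A.5. The constants depend only on $\nu$ and $t$, so neither the number of observations nor the condition number grows with $d$.

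The mechanism is visible in (1). Geffner's density is the posterior of $h$ in a random-effects model, where each observation has its own parameter $\theta_i\sim q_h$. The real data share one parameter, so this posterior favours values of $h$ for which $q_h$ has small variance.

For the uniform prior on $[-1,1]^d$, small variance means that the mean of $q_h$ is near a vertex of the cube. Fitting the data then becomes an integer program. For general $\nu$, the argument needs only that the variance of $q_h$ is not a convex function of its mean. We show that this is true of every non-Gaussian log-concave $\nu$.

Thus adding observations can make the bridging density intractable, even while the target approaches its Bernstein–von Mises limit.

## 5 Conclusion

On the class $\mathcal C(m,M)$, the log-concavity criterion of Touron et al. marks the exact point where the cost of sampling a bridging density changes from nearly linear to exponential in $d$. No argument based on a log-Sobolev inequality or on better tuning can move that point. Among i.i.d. log-concave priors, their Gaussian analysis of Geffner's score covers the only case that is tractable for all $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Broader guarantees must use further structure, change the path, or give up accuracy at intermediate levels.

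Our results on Linhart's score are less complete than those on Geffner's. They use a fixed true parameter, and the dichotomy does not cover that score. Whether Linhart's path has a higher threshold when $\theta^\star$ is drawn from the prior remains open. We have also not treated the boundary case $n=n_t^\star$.

## A Theoretical results

The letters $c,C$ denote positive constants that are independent of $d$ and may change between lines. Notation introduced in A.3 is local to A.3 and A.4.

### A.1 Standard inequalities

A law $Q$ is *$m$-strongly log-concave* ($m$-slc) if it has density $e^{-W}$ with $W-m|\cdot|^2/2$ convex. The value $+\infty$ is allowed. We use the following classical facts; see Bakry et al. (2014) and Saumard and Wellner (2014) for (T1)–(T3).

- **(T1)** If $Q$ is $m$-slc, then $\mathrm{Var}_Qf\le m^{-1}\mathrm E_Q|\nabla f|^2$, so $\mathrm{Cov}_Q\preceq I/m$. Also $\mathrm E_Qe^{\langle g,\theta-\mathrm E_Q\theta\rangle}\le e^{|g|^2/2m}$.
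- **(T2)** If $Q$ is $m$-slc, then $\frac m2\mathcal W_2^2(P,Q)\le\mathrm{KL}(P\|Q)\le\frac1{2m}\mathrm E_P\big|\nabla\log\frac{dP}{dQ}\big|^2$.
- **(T3)** If $X$ is $\varrho^{-2}$-slc and $B$ is a surjective linear map, then $BX$ is $(\varrho\|B\|)^{-2}$-slc. Adding an independent standard Gaussian to $X$ gives a $(1+\varrho^2)^{-1}$-slc law.
- **(T4)** If $Q$ is strongly log-concave and $W$ is twice differentiable with $\nabla^2W\preceq MI$, then $\mathrm{Cov}_Q\succeq I/M$ (Cramér–Rao).
- **(T5)** For standard Gaussian $Z$ and smooth $F$, $\mathrm Ee^{F(Z)-\mathrm EF(Z)}\le\mathrm Ee^{\pi^2|\nabla F(Z)|^2/8}$ (Pisier, 1986).
- **(T6)** For $\zeta$ uniform on the unit sphere of $\mathbb R^N$, a unit vector $e$ and $s\ge0$, $\mathrm P(\langle\zeta,e\rangle\ge s)\le e^{-Ns^2/2}$ (Ball, 1997).

### A.2 Proof of Proposition 1

Differentiating under the integral gives
$$-\nabla_y^2\log\lambda_t=v_t^{-1}(I-r\,\mathrm{Cov}_{q_h}).$$
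The same identity holds for each individual posterior, with its own backward kernel. All these kernels are $(m+r)$-slc. By (T1), all the negative Hessians lie between $m_tI$ and $I/v_t$. By (T4), that of the prior is at most $M_tI$.

Since $1\le nw\le n$, the negative Hessian of $\log\pi_t^w$ is at most $(n/v_t)I$. Its smallest eigenvalue is at least
$$nwm_t-(nw-1)M_t\;\ge\; M_t-n(M_t-m_t).\qquad\square$$

### A.3 Proof of Proposition 2

Hiding a well, and answering most queries from a reference model, are standard devices (Ma et al., 2019; Xun and Price, 2026). Xun et al. (2025) and Cao et al. (2026) use atypical spheres to explain why Langevin dynamics is sensitive to score errors. Here the spheres serve instead to separate the backward kernels inside (1).

#### A.3.1 The Gaussian reference model

Consider the prior $\mathcal N(0,I/a)$ and the likelihood $\mathcal N(\theta,I/\varepsilon)$. Put $b=a+r$ and $b'=b+\varepsilon$. Let $w=1$ in (G), and let $w$ be given by (2) in (L).

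The backward kernels of the prior and of the $i$-th posterior are
$$Q_0(h)=\mathcal N(h/b,\,I/b),\qquad Q_i(h)=\mathcal N\big((h+\varepsilon x_i)/b',\,I/b'\big).$$
In the variable $h$, the density (1) is
$$\pi^0=\mathcal N\Big(k\sum_ix_i,\;I/\beta\Big),\qquad\beta=\frac a{rb}+\frac{nw\varepsilon}{bb'},\qquad k=\frac{w\varepsilon}{\beta b'}.$$

Define $\beta'=\beta+nw/b'$, $\kappa=nw/\beta'$ and $j=b'\beta/\beta'>0$. Completing the square gives

$$\frac\beta2|h|^2+\frac{nwb'}2\Big|z-\frac h{b'}\Big|^2=\frac{\beta'}2|h-\kappa z|^2+\frac{nwj}2|z|^2. \tag{4}$$

In both settings, as $\varepsilon\to0$,
$$w\to1\qquad\text{and}\qquad a-j\to\frac{ar(n-1)}{a+nr}.$$
At $a=M$, this limit exceeds $m$ exactly when $nr(M-m)>M(m+r)$, that is, when $n>n_t^\star$. We can therefore fix $a<M$ such that, for every small $\varepsilon$, some $\eta>0$ satisfies

$$m\le a-j-2\eta,\qquad a+3\eta\le M. \tag{5}$$

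Note also that $n\ge2$, since $n_t^\star>1$.

The *reference experiment* takes $\theta^\star\sim\mathcal N(0,I/a)$ in (G) and $\theta^\star=0$ in (L). It draws the data, then $h\sim\pi^0$, and then $\theta^{(i)}\sim Q_i(h)$ for $0\le i\le n$. It also draws one point from the Gaussian prior and one from each Gaussian individual posterior.

Each of these points has i.i.d. centred Gaussian coordinates. Denote their variance by $\rho_0$ for $\theta^{(0)}$, by $\rho_1$ for $\theta^{(i)}$ with $i\ge1$, and by $\rho_{\rm s}$ for the draws from the individual posteriors.

**Lemma 1 (Separation of the spheres).** *For small $\varepsilon>0$, $\rho_1\notin\{\rho_0,\rho_{\rm s},1/a\}$.*

*Proof.* It suffices to consider one coordinate.

*Setting (G).* Here $\rho_{\rm s}=1/a$. Suppose first that the data come from the random-effects model $h\sim\lambda_t$, $\theta_i\sim Q_0(h)$, $x_i\sim\mathcal N(\theta_i,1/\varepsilon)$. Then $\pi^0$ and $Q_i(h)$ are exact conditional laws, so every $\theta^{(i)}$ has variance $1/a$.

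In that model, $\mathrm{Var}\,x_i=1/a+1/\varepsilon$ and $\mathrm{Cov}(x_i,x_l)=1/a-1/b$ for $i\ne l$. The reference experiment has the same variances, and off-diagonal covariances larger by $1/b$. Each $\theta^{(i)}$ is a linear function of the data plus independent noise. Hence
$$\rho_0-\frac1a=\frac{n(n-1)k^2}{b^3},\qquad\rho_1-\frac1a=\frac{n(n-1)k^2+2(n-1)k\varepsilon}{b\,b'^2}.$$
Since $k/\varepsilon\to r/a$, the second quantity divided by the first tends to $1+2a/(nr)$. Thus $\rho_1>\rho_0>1/a$ for small $\varepsilon$.

*Setting (L).* Here $k=r\varepsilon/(a+n\varepsilon)$ and $1/\beta=r+r^2/(a+n\varepsilon)$, so $\pi^0$ is the true diffused posterior. If $\theta^\star$ were drawn from the prior, every point would therefore have variance $1/a$.

Each point equals $f\theta^\star$ plus independent noise, for some coefficient $f$. Its variance at $\theta^\star=0$ is thus $(1-f^2)/a$. The coefficient is $0$ for the prior draw, and the others are
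$$f_0=\frac{nk}b,\qquad f_1=\frac{nk+\varepsilon}{b+\varepsilon},\qquad f_{\rm s}=\frac\varepsilon{a+\varepsilon}.$$
We have $f_1>f_0$ because $nk<r<b$. We have $f_1>f_{\rm s}$ because $f_1$ is strictly increasing in $n$ and equals $f_{\rm s}$ at $n=1$. $\square$

Fix $\varepsilon$ and $\eta$ so that Lemma 1 and (5) hold.

#### A.3.2 Construction of the priors

Write $\theta=(u,z)\in\mathbb R^D\times\mathbb R^N$, with $N=\lfloor\vartheta d\rfloor$ and $D=d-N$. Split $h$ and $x_i$ in the same way. Let $R=\ell\sqrt N$. We will choose a large constant $\ell\ge1$ first and a small constant $\vartheta$ afterwards.

Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ near $\rho_1$ and $0$ near $\rho_0$, $\rho_{\rm s}$ and $1/a$. Fix a smooth, compactly supported $g:[0,\infty)\to[0,\infty)$ with $g(s)=js$ on $[0,1]$ and $-\eta\le g'\le j$. Set
$$\Phi_0(z)=-R^2\int_0^{|z|/R}g(s)\,ds .$$
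The eigenvalues of its Hessian are $-g'(s)$ and $-g(s)/s$ at $s=|z|/R$, so they lie in $[-j,\eta]$. Moreover,

$$\Phi_0(z)+j|z|^2/2\ge0,\quad\text{with equality for }|z|\le R. \tag{6}$$

Let $\varphi:\mathbb R\to[0,1]$ be smooth, with $\varphi(0)=1$ and support in $(-1/64,1/64)$. For a unit vector $\zeta\in\mathbb R^N$, put
$$B_\zeta(z)=\iota R^2\varphi\big(|z-R\zeta|^2/R^2\big),\qquad\Phi_\zeta=\Phi_0-B_\zeta .$$
The well $B_\zeta$ is supported within distance $R/8$ of $R\zeta$. We fix $\iota>0$, independently of $\ell$ and $d$, so that
$$\|\nabla^2B_\zeta\|\le\eta,\qquad\iota\le m/64,\qquad n\iota\le\beta'\kappa^2/128.$$
For a constant $A$ independent of $\ell$, we have $-AR^2\le\Phi_\zeta\le0$ and $|\nabla\Phi_\zeta|\le AR$.

The priors are
$$\lambda_\zeta(\theta)\propto e^{-a|\theta|^2/2-\Psi_\zeta(\theta)},\qquad\Psi_\zeta(u,z)=\chi(|u|^2/D)\,\Phi_\zeta(z).$$
The *null prior* is defined in the same way with $\Phi_0$ in place of $\Phi_\zeta$.

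The $zz$ block of $\nabla^2\Psi_\zeta$ has spectrum in $[-j-\eta,2\eta]$. The other blocks have norms $O(R/\sqrt D)$ and $O(R^2/D)$, so they contribute at most $\eta$ once $\vartheta$ is small. By (5), every $\lambda_\zeta$ belongs to $\mathcal C(m,M)$, and so does the null prior.

In the reference experiment, let $F$ be the event that $\chi(|u|^2/D)\ne1$ at one of $\theta^{(1)},\dots,\theta^{(n)}$, or that $\chi(|u|^2/D)\neq0$ at $\theta^{(0)}$, at the prior draw, or at a draw from an individual posterior. Chi-square concentration gives $\mathrm P(F)\le e^{-3c_1D}$ for large $D$, where $c_1>0$ does not depend on $\ell$ or $\vartheta$. We take $\vartheta$ small enough that

$$4nAR^2\le c_1D. \tag{7}$$

Call the data *regular* if $\mathrm P(F\mid x_{1:n})\le e^{-2c_1D}$ and $|x_{i,z}|\le C\sqrt N$ for all $i$. By Markov's inequality, the reference data are regular with probability at least $1-e^{-cd}$. This event does not involve $\zeta$.

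*Proof of part (a).* For regular data, the Gaussian prior and each Gaussian individual posterior give mass at most $e^{-c_1D}$ to $\{\Psi_\zeta\ne0\}$. Under each of these laws, (7) gives
$$\|e^{-\Psi_\zeta}-1\|_{L^2}\le e^{AR^2-c_1D/2}\le e^{-c_1D/4}.$$
By Cauchy–Schwarz, reweighting by $e^{-\Psi_\zeta}$ changes probabilities and covariances by at most $e^{-cd}$.

In particular, the true data law is within $e^{-cd}$ of the reference data law in total variation. We may therefore use the reference data law from now on. $\square$

#### A.3.3 Location of the bridging density

**Lemma 2 (Concentration in the well).** *If $\ell$ is large enough, then for regular data and every $\zeta$,*
$$\pi_t\big(|h_z-\kappa R\zeta|\le\kappa R/4\big)\ge1-e^{-cd}.$$

*Proof.* Let $G_i(h)=\mathrm E_{Q_i(h)}e^{-\Psi_\zeta}$, which lies in $[1,e^{AR^2}]$. By (1),
$$\pi_t(dh)\propto\pi^0(dh)\,G_0^{1-nw}\prod_{i=1}^nG_i^w .$$

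*Step 1: the switch.* Call $h_u$ *good* if $\mathrm P(F\mid x_{1:n},h_u)\le e^{-c_1D}$. By Markov's inequality, the other values have $\pi^0$-mass at most $e^{-c_1D}$. By (7), their $\pi_t$-mass is at most $e^{2nAR^2-c_1D}\le e^{-c_1D/2}$.

Let $\Gamma_i(h_z)=\mathrm E_{Q_i(h)}e^{-\Phi_\zeta(z)}$. The blocks $u$ and $z$ are independent under $Q_i(h)$, and $\Phi_\zeta\le0$. For good $h_u$, it follows that
$$1\le G_0\le2,\qquad\Gamma_i/2\le G_i\le\Gamma_i\quad(i\ge1).$$
Up to a factor $4^n$, it therefore suffices to bound the mass of the *far set* $\{|h-\kappa R\zeta|>\kappa R/4\}$ under the law on $\mathbb R^N$ proportional to $\pi^0_z\prod_i\Gamma_i^w$. In the rest of this proof we write $h$ for $h_z$, and the constants do not depend on $\ell$ or $\vartheta$.

*Step 2: the effective potential.* Let
$$\Phi^\flat(\mu)=\min_z\big\{\Phi_\zeta(z)+b'|z-\mu|^2/2\big\}.$$
This function is $AR$-Lipschitz. The Hessian of the function being minimized lies between two positive constants. Comparing with Gaussian integrals gives
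$$\log\Gamma_i(h)=-\Phi^\flat\big((h+\varepsilon x_{i,z})/b'\big)+O(N).$$
Since $|x_{i,z}|\le C\sqrt N$, the law from Step 1 has an unnormalized density of the form
$$\exp\big(-E(h)+O(\sqrt N(R+|h|))\big),\qquad E(h)=\beta|h|^2/2+nw\,\Phi^\flat(h/b').$$
By (4),
$$E(h)=\min_z\Big\{\frac{\beta'}2|h-\kappa z|^2+nw\Big(\Phi_0(z)+\frac j2|z|^2-B_\zeta(z)\Big)\Big\}.$$

*Step 3: comparison of masses.* If $|h-\kappa R\zeta|\le\sqrt N$, take $z=R\zeta$. By (6), $E(h)\le\beta'N/2-\iota R^2$. This ball has volume at least $1$, so the total unnormalized mass is at least $e^{\iota\ell^2N-C\ell N}$.

On the far set we have $E\ge0$. Indeed, for $z$ outside the well, the expression in braces is nonnegative by (6). For $z$ inside the well, $|h-\kappa z|\ge\kappa R/8$, so the expression is at least $(\beta'\kappa^2/128-n\iota)R^2\ge0$.

We also have $E(h)\ge\beta|h|^2/2-nAR^2$ everywhere. Outside a ball of radius $CR$, the unnormalized density is therefore at most $e^{-\beta|h|^2/4}$. That ball has volume at most $(C\ell)^N$. The far set thus has unnormalized mass at most $e^{C\ell N}$.

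For large $\ell$, the ratio of the two masses is at most $e^{-N}$. $\square$

We now fix $\ell$, and then $\vartheta$.

#### A.3.4 Most queries do not see the well

Consider a query $(y,s)$ or $(y,s,x)$. Let $Q$ be the corresponding backward kernel under the null prior, and let $\bar z=\mathrm E_Qz$. Call the query *informative for $\zeta$* if $|\bar z-R\zeta|<R/2$.

**Lemma 3 (Uninformative queries).** *At a query that is not informative for $\zeta$, the scores under $\lambda_\zeta$ and under the null prior differ by at most $C\sqrt d\,e^{-mR^2/64}$.*

*Proof.* Let $e^{-W}$ be the undiffused null prior or null posterior in question. Integration by parts expresses its score at level $s$ as
$$-y+\sqrt{\alpha_s}\,\mathrm E_Q\psi,\qquad\psi(\theta)=\theta-\nabla W(\theta).$$
At $s=0$, the kernel is a point mass outside the well, and the two scores agree.

For $s>0$, the kernel $Q$ is $m$-slc. The well lies in a half-space at distance at least $3R/8$ from $\bar z$. By (T1), its $Q$-mass is at most $e^{-mR^2/16}$.

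Put $\tilde B=\chi(|u|^2/D)B_\zeta(z)$. Passing to $\lambda_\zeta$ reweights $Q$ by $e^{\tilde B}\in[1,e^{\iota R^2}]$ and adds $\nabla\tilde B$ to $\psi$. By Cauchy–Schwarz, the score changes by at most
$$\|\psi-\mathrm E_Q\psi\|_{L^2(Q)}\,\|e^{\tilde B}-1\|_{L^2(Q)}+\mathrm E_Q\big[|\nabla\tilde B|\,e^{\tilde B}\big].$$
The map $\psi$ is $(1+M+\varepsilon)$-Lipschitz, so the first norm is at most $C\sqrt d$ by (T1). Also $|\nabla\tilde B|\le C\sqrt d$. The sum is therefore at most $C\sqrt d\,e^{\iota R^2-mR^2/32}$, and $\iota\le m/64$. $\square$

#### A.3.5 Proof of part (b)

The oracle for $\lambda_\zeta$ returns the exact score at informative queries and the null score otherwise. It is $e^{-cd}$-accurate by Lemma 3.

Draw $\zeta$ uniformly, independently of the reference data, and run the algorithm with null answers. The transcript is then independent of $\zeta$. A fixed point lies within $R/2$ of $R\zeta$ only if its angle with $\zeta$ is below $30^\circ$. By (T6), this has probability at most $e^{-3N/8}$.

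Apply this bound to the points $\bar z$ of the $K$ queries and to the point $h_z/\kappa$ of the output. The real run agrees with the null run until the first informative query. The real output therefore satisfies $|h_z-\kappa R\zeta|<\kappa R/2$ with probability at most $(K+1)e^{-3N/8}$.

Some fixed $\zeta$ obeys the same bound. Let $K\le e^{cd}$ with $c$ small. By Markov's inequality, outside a data event of probability $e^{-cd}$, the output law gives this ball mass at most $e^{-cd}$.

By Lemma 2, $\pi_t$ gives mass at least $1-e^{-cd}$ to the concentric ball of half the radius. Since $R\ge c\sqrt d$ and $y$ is a fixed multiple of $h$, both inequalities in (3) follow after decreasing $c$. $\square$

### A.4 Proof of Corollary 1

Fix $\zeta$. Let $V\subset\mathbb R^N$ be the orthogonal complement of $x_{1,z},\dots,x_{n,z}$. Under the reference data law, $V^\perp$ is a uniformly random $n$-dimensional subspace. By (T6), the projection of $\zeta$ on $V$ has norm at least $1/\sqrt2$ with probability at least $1-e^{-cd}$. Fix regular data with this property, and fix any hyperparameters.

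Consider the chain driven by the null scores. Its law is invariant under rotations of $V$, and so is the law of each associated point $\bar z$. If $|\bar z-R\zeta|<R/2$, the projections of $\bar z$ and $\zeta$ on $V$ make an angle below $45^\circ$. By (T6), this has probability at most $e^{-(N-n)/4}$. The same bound applies to the point $h_z/\kappa$ of the last iterate.

Now couple the exact and null chains maximally at each step. Suppose they currently agree and none of the $n+1$ queries is informative. Every level uses a weight in $[1/n,1]$, so by Lemma 3 their drifts differ by at most $e^{-c_2d}$ for some $c_2>0$. For step size $\Delta$, the two Gaussian transitions then differ by at most $\sqrt\Delta\,e^{-c_2d}$ in total variation.

By a union bound, the exact chain ends in $\{|h_z-\kappa R\zeta|<\kappa R/2\}$ with probability at most
$$(n+2)e^{cd}e^{-(N-n)/4}+e^{3cd/2-c_2d}.$$
This is exponentially small when $c$ is small. Lemma 2 then gives (3). $\square$

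### A.5 Proof of Proposition 3

Part (a) is Proposition 1 with $m=M$.

For part (b), we reduce from Max-Cut on cubic graphs, which is APX-hard (Alimonti and Kann, 2000). Consequently there is $\vartheta_0>0$ such that, for cubic graphs on $N$ vertices, finding a cut within $\vartheta_0N$ edges of the optimum is NP-hard. The last step rounds a Wasserstein-accurate sample, as in Moitra et al. (2026).

Constants may depend on $\nu$ and $t$. They do not depend on the parameters $\vartheta,\eta,\varepsilon,n$, which are chosen below in that order, unless a subscript says so.

#### A.5.1 The variance function

Let $I$ be the interior of the support of $\nu$, and let
$$K(h)=\log\int e^{h\theta-r\theta^2/2}\nu(d\theta).$$
The one-dimensional kernel $q_h$ is $r$-slc. Its mean $\mu=K'$ is an increasing bijection from $\mathbb R$ to $I$, and its variance satisfies $0<K''\le1/r$. Define the variance function $S=K''\circ\mu^{-1}$. It is classical that only Gaussian families have constant $S$ (Morris, 1982).

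**Lemma 4 (Non-convexity).** *The function $S$ is bounded and Lipschitz. If $\nu$ is not Gaussian, then $S$ is not convex.*

*Proof.* Let $\xi=\theta-\mu(h)$ under $q_h$. By (T1), $\mathrm{Var}(\xi^2)\le4K''/r$. Hence $|K'''|=|\mathrm{Cov}(\xi,\xi^2)|\le2K''/\sqrt r$, which gives $|S'|\le2/\sqrt r$.

Thus $S$ extends continuously to $\bar I$. It vanishes at each finite endpoint, because $K''$ is integrable on the corresponding half-line.

Suppose $S$ is convex. If $I$ is bounded, then $S\le0$, which is impossible. If $I$ is a half-line, a bounded convex function cannot increase away from the endpoint, so again $S\le0$. Hence $I=\mathbb R$, and $S$ is constant. Then $K$ is quadratic, so $q_0$ and $\nu$ are Gaussian. $\square$

By Lemma 4 and continuity, there is a rational $b\in I$ such that $S(b+\omega)+S(b-\omega)<2S(b)$ for some $\omega$. On the symmetric interval $J=\{\omega:b\pm\omega\in\bar I\}$, define
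$$\psi(\omega)=\tfrac14\big(S(b+\omega)+S(b-\omega)\big)^2+a\omega^2 .$$

For small $a>0$, zero is not a minimizer of $\psi$. The minimum value is concave in $a$, so we can fix such an $a<1$ at which it is differentiable. The square of every minimizer then equals this derivative. The minimizers are therefore exactly $\pm\omega_0$, for some $\omega_0>0$.

#### A.5.2 Encoding a graph

Take a cubic graph with $N$ vertices and edge set $\mathcal E$. For $\sigma\in\{\pm1\}^N$, let $\mathrm{unc}(\sigma)$ be the number of uncut edges, and let $\sigma^\star$ minimize it. For $\omega\in J^N$, put
$$H(\omega)=\sum_j\psi(\omega_j)+\eta\sum_{jl\in\mathcal E}(\omega_j+\omega_l)^2,$$
and let
$$H^\star=H(\omega_0\sigma^\star)=N\psi(\omega_0)+4\eta\omega_0^2\,\mathrm{unc}(\sigma^\star).$$

**Lemma 5 (Low energy gives a good cut).** *For every $\vartheta\in(0,1)$, there is a rational $\eta\in(0,1)$, independent of the graph, with the following property. Suppose*
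$$H(\omega)\le H^\star+\vartheta\eta(N+|\omega|^2), \tag{8}$$
*and let $\sigma=\mathrm{sign}\,\omega$, with ties broken arbitrarily. Then*
$$|\omega-\omega_0\sigma|^2\le2\vartheta N\qquad\text{and}\qquad\mathrm{unc}(\sigma)\le\mathrm{unc}(\sigma^\star)+C\sqrt\vartheta N.$$

*Proof.* By continuity and quadratic growth, there is $g=g(\vartheta)>0$ such that
$$\psi(s)-\psi(\omega_0)\ge g\big((|s|-\omega_0)^2-\vartheta\big)\qquad(s\in J).$$
Let $\Delta=|\omega-\omega_0\sigma|^2$. Summing over vertices and using (8) gives
$$g(\Delta-\vartheta N)\le\eta\big((8\omega_0^2+1)N+2\Delta\big).$$
For small $\eta$, this yields $\Delta\le2\vartheta N$.

Since $\psi\ge\psi(\omega_0)$, inequality (8) now gives
$$\sum_{jl\in\mathcal E}(\omega_j+\omega_l)^2\le4\omega_0^2\,\mathrm{unc}(\sigma^\star)+C\vartheta N.$$
This quadratic form has norm at most $6$. Its value at $\omega$ thus differs by at most $C\sqrt\vartheta N$ from its value at $\omega_0\sigma$, which is $4\omega_0^2\,\mathrm{unc}(\sigma)$. $\square$

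We now define the model. Let $d=2N$, $\theta=(\theta_j,\theta_j')_{j\le N}$ and $\theta^\star=b\mathbf 1$. Put
$$T_j=\theta_j+\theta_j'-2b,\qquad U_j=(\theta_j-\theta_j')/2 .$$
Take a small rational $\varepsilon>0$ and a rational $\hat a\in[a,a+\varepsilon]$. Define a symmetric matrix $W$ and a matrix $B$ by
$$\tfrac12U^\top WU=\hat a|U|^2+\eta\sum_{jl\in\mathcal E}(U_j+U_l)^2,\qquad X:=B(\theta-\theta^\star)=\big(\sqrt\varepsilon\,T,\;\varepsilon W^{1/2}U\big).$$
Set $\Sigma^{-1}=B^\top B$. This matrix is rational, and its spectrum lies between two positive constants that do not depend on the graph.

The vectors $z_i=B(x_i-\theta^\star)$ are independent standard Gaussians. By (1),

$$\pi_t^G(dh)\propto\lambda_t(dh)\prod_{i=1}^nL(z_i,h),\qquad L(z,h)=\mathrm E_{q_h}e^{\langle z,X\rangle-|X|^2/2}. \tag{9}$$

To each $h$ we attach the vectors
$$\tau=\mathrm E_{q_h}T,\qquad\tilde\omega=\mathrm E_{q_h}U,\qquad\delta=\mathrm E_{q_h}\theta-\theta^\star,$$
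and the coordinatewise projection $\omega$ of $\tilde\omega$ on $J$. Both means $b\pm\tilde\omega_j+\tau_j/2$ lie in $I$. Therefore

$$|\tilde\omega_j-\omega_j|\le|\tau_j|/2,\qquad|\delta|^2\le C(|\tau|^2+|\omega|^2). \tag{10}$$

We also use the following consequence of (T2). If $f$ is smooth and convex and $q'\propto e^{-f}q_h$, then $q'$ is $r$-slc and

$$|\mathrm E_{q'}\theta-\mathrm E_{q_h}\theta|^2\le r^{-2}\,\mathrm E_{q_h}|\nabla f|^2. \tag{11}$$

#### A.5.3 The expected log-likelihood

For a random vector $Y$ and an independent standard Gaussian $Z$, write
$$\mathcal D(Y)=-\mathrm E_Z\log\mathrm E_Ye^{\langle Z,Y\rangle-|Y|^2/2}=\mathrm{KL}\big(\mathcal L(Z)\,\|\,\mathcal L(Y+Z)\big).$$

**Lemma 6 (Weak signals).** *Let $Y\in\mathbb R^N$ be $\varrho^{-2}$-slc with mean $\bar Y$, where $\varrho$ is below a small absolute constant. Then, with absolute implied constants:*

*(i) $\mathcal D(Y)=\frac12|\bar Y|^2+O(\varrho|\bar Y|^2+\varrho^3N)$.*

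*(ii) If $N=1$, then $\mathcal D(Y)=\frac12\bar Y^2+\frac14(\mathrm{Var}\,Y)^2+O(\varrho^2\bar Y^2+\varrho^6)$.*

*Proof.* (i) The law $P$ of $Y+Z$ is $(1+\varrho^2)^{-1}$-slc. The gradient of its log-density relative to $\mathcal L(Z)$ is $e(z)=\mathrm E[Y\mid Y+Z=z]$. By (T2),
$$\frac{|\bar Y|^2}{2(1+\varrho^2)}\le\mathcal D(Y)\le\frac{1+\varrho^2}2\,\mathrm E|e(Z)|^2 .$$
The Jacobian of $e$ is a conditional covariance, so $e$ is $\varrho^2$-Lipschitz by (T1). Its mean under $P$ is $\bar Y$. Comparing $Z$ with an independent draw from $P$ gives
$$\|e(Z)-\bar Y\|_{L^2}\le\varrho^2\big(\sqrt{3N}+|\bar Y|\big).$$
The claim follows from $2\varrho^2|\bar Y|\sqrt N\le\varrho|\bar Y|^2+\varrho^3N$.

(ii) Let $\xi=Y-\bar Y$ and $G(s)=\log\mathrm Ee^{s\xi-\xi^2/2}$. Then
$$\mathcal D(Y)=\bar Y^2/2-\mathrm EG(Z-\bar Y).$$
Jensen's inequality and (T1) give $-\varrho^2/2\le G(s)\le\varrho^2s^2/2$ and $0\le G''\le\varrho^2$. By convexity, $|G'(s)|\le\varrho^2(1+|s|)$.

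Let $\xi'$ be an independent copy of $\xi$. With $G$ and $G'$ evaluated at $Z$, Gaussian integration gives
$$\mathrm Ee^G=1,\qquad\mathrm E[G'e^G]=0,\qquad\mathrm E(e^G-1)^2=\mathrm Ee^{\xi\xi'}-1=\tfrac12(\mathrm{Var}\,Y)^2+O(\varrho^6).$$
Since $e^G-1-G=\frac12(e^G-1)^2+O(|G|^3e^{2|G|})$, we obtain
$$-\mathrm EG=\tfrac14(\mathrm{Var}\,Y)^2+O(\varrho^6).$$
By Cauchy–Schwarz, $\mathrm EG'=\mathrm E[G'(1-e^G)]=O(\varrho^4)$. A Taylor expansion now gives
$$\mathrm EG(Z-\bar Y)=\mathrm EG+O(\varrho^4|\bar Y|+\varrho^2\bar Y^2).$$
Finally, $\varrho^4|\bar Y|\le\varrho^6+\varrho^2\bar Y^2$. $\square$

**Lemma 7 (The graph energy appears).** *Let $\mathcal D(h)=-\mathrm E\log L(Z,h)$. For small $\varepsilon$ and all $h$,*
$$\Big|\frac{\mathcal D(h)}{\varepsilon^2}-\frac{|\tau|^2}{2\varepsilon}-H(\omega)\Big|\le C\sqrt\varepsilon\Big(N+|\omega|^2+\frac{|\tau|^2}\varepsilon\Big).$$

*Proof.* Split $Z=(Z',Z'')$ according to the two blocks of $X$. Let $q'$ be $q_h$ reweighted by $\exp(\sqrt\varepsilon\langle Z',T\rangle-\varepsilon|T|^2/2)$. The $T_j$ are independent under $q_h$, so
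$$\mathcal D(h)=\sum_j\mathcal D(\sqrt\varepsilon\,T_j)+\mathrm E_{Z'}\,\mathcal D\big(\varepsilon W^{1/2}U\ \text{under }q'\big).$$

By (T3), Lemma 6(ii) applies to each term of the sum with $\varrho^2=2\varepsilon/r$. It gives
$$\frac{\mathcal D(\sqrt\varepsilon\,T_j)}{\varepsilon^2}=\frac{\tau_j^2}{2\varepsilon}+\frac14\Big(S\big(b+\tilde\omega_j+\tfrac{\tau_j}2\big)+S\big(b-\tilde\omega_j+\tfrac{\tau_j}2\big)\Big)^2+O(\varepsilon+\tau_j^2).$$

The law $q'$ is $r$-slc, so Lemma 6(i) applies to the last term with $\varrho=C\varepsilon$. With $\bar U=\mathrm E_{q'}U$, this term divided by $\varepsilon^2$ equals
$$\mathrm E_{Z'}\Big[\tfrac12\bar U^\top W\bar U+O\big(\varepsilon(|\bar U|^2+N)\big)\Big].$$
By (11), $\mathrm E_{Z'}|\bar U-\tilde\omega|^2\le C(\varepsilon N+\varepsilon^2|\tau|^2)$. The last display is therefore
$$\tfrac12\tilde\omega^\top W\tilde\omega+O\big(\sqrt\varepsilon(N+|\tilde\omega|^2+|\tau|^2)\big).$$

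It remains to replace $\tilde\omega$ by $\omega$, to replace $\hat a$ by $a$, and to remove $\tau_j$ from the arguments of $S$. By (10) and Lemma 4, this costs at most
$$C|\tau|\big(\sqrt N+|\omega|+|\tau|\big)+\varepsilon|\omega|^2.$$
This is within the stated bound, by the inequality of arithmetic and geometric means. $\square$

#### A.5.4 A constant number of observations suffices

Let $\ell_n(h)=\frac1n\sum_i\log L(z_i,h)$ and $\mathcal B=\{h:\|h\|_1\le n^2N\}$.

**Lemma 8 (Uniform concentration).** *For $n\ge n_0(\varepsilon)$, the following holds with probability at least $1-e^{-N}$. We have $\sum_i|z_i|^2\le5nN$, and*
$$|\ell_n(h)+\mathcal D(h)|\le\varepsilon^3(N+|\delta|^2)\qquad\text{for all }h\in\mathcal B .$$
*Both conclusions remain valid if each $z_i$ is moved by at most $1/n$.*

*Proof.* Let $q'$ be $q_h$ reweighted by $e^{\langle z,X\rangle-|X|^2/2}$. Then
$$\nabla_h\log L=\mathrm E_{q'}\theta-\mathrm E_{q_h}\theta,\qquad\nabla_z\log L=B(\mathrm E_{q'}\theta-\theta^\star).$$
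By (11),

$$|\nabla_h\log L|+|\nabla_z\log L|\le C\big(\sqrt N+|\delta|+|z|\big). \tag{12}$$

Fix $h$. By (T5) and (12), for $|s|\le c$,
$$\mathrm E\exp\big(sn(\ell_n(h)+\mathcal D(h))\big)\le\exp\big(Cs^2n(N+|\delta|^2)\big).$$
Taking $s=\pm c\varepsilon^3$ shows that the deviation exceeds $\varepsilon^3(N+|\delta|^2)/4$ with probability at most $2e^{-c\varepsilon^6nN}$.

The grid $\mathcal B\cap n^{-1}\mathbb Z^{2N}$ has at most $(Cn^3)^{2N}$ points. For large $n$, a union bound controls all of them. Also $\sum_i|z_i|^2\le4nN$ except with probability $e^{-cnN}$.

Rounding any $h\in\mathcal B$ towards zero gives a grid point within distance $\sqrt{2N}/n$. The map $h\mapsto\delta$ is $1/r$-Lipschitz. By (12), this rounding changes $\ell_n$ and $\mathcal D$ by at most $(C/n)(N+|\delta|^2)$. The same bound covers the perturbation of the $z_i$. Increasing $n_0$ absorbs both changes. $\square$

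#### A.5.5 Completing the reduction

Work on the event of Lemma 8. For large $N$, the last sentence of that lemma covers the rounding of the data. We bound the unnormalized mass (9) of three regions.

*A box around the optimal cut.* Choose $h^\circ$ so that the two means at vertex $j$ are $b\pm(1-\sqrt\varepsilon)\omega_0\sigma_j^\star$. These values lie in $I$. The box $\|h-h^\circ\|_\infty\le\varepsilon$ has $\lambda_t$-mass at least $e^{-C_\varepsilon N}$, and it lies in $\mathcal B$ for large $n$.

On this box, $|\tau_j|\le2\varepsilon/r$ and $|\omega_j-\omega_0\sigma_j^\star|\le C\sqrt\varepsilon$. For $\varepsilon$ small in terms of $\vartheta\eta$, Lemmas 7 and 8 give
$$\ell_n\ge-\varepsilon^2(H^\star+\vartheta\eta N/3).$$

*Points of $\mathcal B$ that violate (8).* For such $\varepsilon$, the same lemmas and (10) give
$$\ell_n\le-\varepsilon^2(H^\star+2\vartheta\eta N/3).$$

*The complement of $\mathcal B$.* Since $\nu$ is log-concave, the coordinates of $h$ under $\lambda_t$ are i.i.d. with exponential tails. Hence $\lambda_t(\mathcal B^c)\le e^{CN-cn^2N}$. Also $L(z,h)\le e^{|z|^2/2}$, so $e^{n\ell_n}\le e^{3nN}$ everywhere.

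Since $H^\star\le CN$, these three bounds give
$$\pi_t^G\big(\text{(8) fails}\big)\le e^{C_\varepsilon N-n\varepsilon^2\vartheta\eta N/3}+e^{C_\varepsilon N+CnN-cn^2N}\le e^{-N}$$
for all $n\ge n_0$. Here $n_0$ does not depend on the graph.

Let $y\sim\pi_t^G$ satisfy (8). Since $\mu$ is increasing, $\mathrm{sign}(y_j-y_j')=\mathrm{sign}\,\omega_j$. By Lemma 5, this cut is within $C\sqrt\vartheta N$ edges of the optimum.

The same lemma shows that $|\omega_j|\ge\omega_0/2$ for all but $8\vartheta N/\omega_0^2$ vertices. Because $\mu$ is $1/r$-Lipschitz, these vertices satisfy $|y_j-y_j'|\ge\sqrt{\alpha_t}\,\omega_0$.

Suppose the algorithm's output $\hat y$ has law within $c\sqrt d$ of $\pi_t^G$ in $\mathcal W_2$. Under an optimal coupling, $|\hat y-y|^2\le8c^2N$ with probability at least $3/4$. Changing the sign at one of the vertices above costs at least $\alpha_t\omega_0^2/2$ in squared distance. The signs of $\hat y_j-\hat y_j'$ and $y_j-y_j'$ therefore differ at no more than $C(\vartheta+c^2)N$ vertices. Each such vertex affects three edges.

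Choose $\vartheta$ and $c$ so that the total loss is below $\vartheta_0N$. Decrease $c$ further so that the spectrum of $\Sigma$ lies in $[c,1/c]$.

Given a graph, we can build $\Sigma$ and simulate the rounded data in polynomial time, up to negligible total variation error. The rational constants $b,\hat a,\eta,\varepsilon$ are fixed in advance. For large $N$, running the sampler and taking signs yields a cut within $\vartheta_0N$ edges of the optimum with probability at least $1/3$. Repeating the procedure and keeping the best cut gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
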